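# Near-Optimal Finite Sample Bounds for Agnostic Average-Reward Policy Evaluation with Nonlinear Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many on-policy transitions are needed to estimate the differential value function of a finite ergodic Markov chain, with error comparable to the approximation error of a given bounded function class. The class may be nonlinear, need not contain the value function, and need not be closed under the Bellman operator. For each chain and class we identify a complexity measure. It weighs the squared TD($\lambda$) horizon against the entropy of those candidates whose differences vary slowly over that horizon.

Up to a burn-in term, this measure is a lower bound even for estimators that know the transition matrix, provided the noise level dominates the one-step fluctuations of the candidates. A model-free method that uses TD($\lambda$) statistics at several values of $\lambda$ nearly attains it. For a fixed benchmark approximation factor, the losses in error and sample size are logarithmic for convex classes. For arbitrary classes there is a further factor $\exp(O(\sqrt{\log t_{\rm mix}}))$, where $t_{\rm mix}$ is the mixing time. We show that a factor of this form is unavoidable in bounds based on this measure. The results are statistical, and the method is not computationally efficient.

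## 1 Introduction

Average-reward problems in queueing, inventory management and routing have large state spaces, so their value functions must be approximated. The natural approximating families are often nonlinear, such as monotone functions, sparse expansions, norm balls and neural networks. They rarely contain the true value function exactly.

For linear families, Zhang, Zhang and Maguluri [1] gave the first finite sample bounds for average-reward TD($\lambda$). They observed that a spectral gap depending on $\lambda$ and the features takes the place of the discounted horizon. The same $\lambda$ controls how much the approximation error is amplified. Their analysis does not say whether these costs belong to the algorithm or to the problem.

Beyond linear families, the standard methods have more serious drawbacks. TD learning can diverge [3]. Bounds for fitted methods require approximate closure under the Bellman operator [13]. Monte Carlo regression needs no closure, but it uses long returns even for rapidly varying parts of the value function. This leads to the following question. *For a given chain and a given function class, how much data is needed to compete with the best function in the class?*

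### 1.1 Contributions and Summary of Techniques

We consider finite irreducible aperiodic chains, bounded classes, and TD noise with conditional variance at most $\sigma^2$. Reversibility is not required. The sample bounds contain a burn-in term that does not depend on $\sigma$.

**Lower Bound Results.** We define a quantity $\mathcal C$ from packings of the class that are slow at some horizon. Suppose the candidates have one-step conditional variance at most $\sigma^2/16$. Then, up to the burn-in, any estimator with a prescribed approximation factor needs $\sigma^2\mathcal C$ transitions (Theorem 1). This holds for each chain separately, even when the chain is known.

**Upper Bound Results.** Our estimator only evaluates candidates along one trajectory. Fix the benchmark approximation factor.

- For every convex class, the estimator uses $\tilde O(\sigma^2\mathcal C)$ transitions plus the burn-in, and loses a factor $O(\log t_{\rm mix})$ in error (Theorem 2).
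- For an arbitrary class and any integer $k\ge1$, it loses $e^{O(k)}$ in error and $e^{O(k)}t_{\rm mix}^{2/k}$ in samples, up to logarithms (Theorem 3).
- Without convexity, a tradeoff of this form is necessary (Theorem 4).

In particular, past the burn-in, knowing the transition matrix is worth no fixed power of the mixing time (Corollary 1).

**Analysis.** A TD($\lambda$) update with a single feature estimates one linear functional of the value function. Long horizons are noisy, so only few functionals can be estimated with them. The difficulty is to choose these functionals when there is no eigenbasis to work in.

For convex classes, we quantize a random candidate more and more coarsely as the horizon grows, and use its conditional means as features. The quantization errors are orthogonal, so they add across horizons instead of multiplying. For arbitrary classes, we eliminate candidates from short horizons to long ones.

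### 1.2 Related Literature

**Linear Policy Evaluation.** Tsitsiklis and Van Roy [2] proved convergence and approximation bounds for average-reward TD($\lambda$). Tian et al. [4] reduced the quartic dependence on the condition number in [1] to a quadratic one by using two trajectories. Our differencing of two stretches of data is a related device. The instance-optimal bounds in [5, 6] concern the solution of a given projected Bellman equation.

**Misspecification and Multi-Step Returns.** Optimal approximation factors for linear classes with one-step data are studied in [7, 8]. The closest work is that of Duan and Wainwright [9], who analyze discounted multi-step kernel TD under misspecification and prove minimax bounds over families of chains. We treat general classes and compare with the best estimator for each chain. Changing the horizon during learning goes back at least to Kearns and Singh [10]. Tabular comparisons of TD and Monte Carlo appear in [11, 12].

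**General Function Classes.** Xie and Jiang [14] avoid Bellman closure through pairwise comparisons, and Liu et al. [15] build such comparisons from least-squares TD. Zanette and Wainwright [16] test Bellman residuals against a supplied family of functions. Our elimination step is of this type. Its new ingredients are the choice of test functions across horizons and the matching lower bound. To our knowledge, no earlier result gives near-optimal agnostic bounds for each chain and each nonlinear class.

**Statistical Tools.** Local entropy, testing and minimum-distance estimation are classical [17, 18, 19]. Neykov [20] uses successive halving of a radius for convex Gaussian models. Our convex argument is an energy-increment argument in the spirit of [21]. The example in Theorem 4 is modeled on Derrida's generalized random energy model [22].

## 2 The Average-Reward Problem Setting

A fixed policy induces an irreducible aperiodic transition matrix $P$ on a finite set $\mathcal S$, with stationary distribution $\pi$. Let $t_{\rm mix}$ be a positive integer such that
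$$\max_s\|P^{t_{\rm mix}}(s,\cdot)-\pi\|_{\rm TV}\le 1/4 .$$
We observe one trajectory $s_0,R_0,s_1,R_1,\dots$. Given the past, the law of $(R_t,s_{t+1})$ depends only on $s_t$.

Let $g$ be the average reward. The differential value function $v$ is determined, up to a constant, by requiring that the TD noise
$$\xi_t:=R_t-g+v(s_{t+1})-v(s_t)$$
have conditional mean zero. For fixed $P$, let $\mathfrak M(\sigma)$ be the set of reward models with $\mathbb E[\xi_t^2\mid s_t]\le\sigma^2$.

We identify functions that differ by a constant and write
$$\langle f,f'\rangle:={\rm Cov}_\pi(f,f'),\qquad \|f\|:=\langle f,f\rangle^{1/2},\qquad {\rm sp}(f):=\max f-\min f .$$
Thus $\|\cdot\|$ is the error measure of [1, Section 3.4]. Operator norms refer to this quotient space, and $L:=I-P$. The letter $C$ denotes universal constants.

## 3 Sample Complexity of Agnostic Policy Evaluation

### 3.1 Problem Formulation

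Fix a class $\mathcal K$ of functions with bounded span, an accuracy $\epsilon>0$ and a factor $\alpha\ge1$. The benchmark is the oracle inequality
$$\|\hat v-v\|\le\alpha\,{\rm dist}(v,\mathcal K)+\epsilon, \tag{3.1}$$
required for every model in $\mathfrak M(\sigma)$.

Let $\mathcal F\subset\mathcal K$ be an $\epsilon$-net in $\|\cdot\|$ with at most $N$ elements, where $N\ge2$. A net in the span seminorm suffices and can be built without knowing $P$. Let $B\ge1$ satisfy
$${\rm sp}(f-f')\le B\max\{\|f-f'\|,\epsilon\}\qquad\text{for all }f,f'\in\mathcal K .$$
Define
$$\rho_0:=\max_{f,f'\in\mathcal F}{\rm sp}(f-f'),\qquad T_0:=B^2t_{\rm mix}\log N .$$
The burn-in $T_0$ pays for estimating distances between candidates.

### 3.2 Slow Packings

For a horizon $h>0$, put $\lambda=h/(1+h)$ and
$$Q_h:=(1-\lambda)\sum_{t\ge0}\lambda^tP^t=(I+hL)^{-1},\qquad L_h:=I-Q_h=hLQ_h .$$
Define
$$\mathcal E_h(w,f):=\langle w,L_hf\rangle,\qquad |w|_h^2:=\mathcal E_h(w,w).$$
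For a stationary chain, $|w|_h^2$ is half the mean squared change of $w$ over a geometric time with mean $h$. Up to the factor $\lambda$, it is the quadratic form that defines the spectral gap in [1]. The next lemma is proved in Appendix A.1.

**Lemma 1.** *Let $H:=12t_{\rm mix}$. Each $|\cdot|_h$ is a seminorm, and the following hold.*

*(a) $\|L_hw\|\le|w|_h\le\|w\|$ and $|\mathcal E_h(w,f)|\le|w|_h\|f\|$.*

*(b) $|w|_h^2\le2h\|w\|^2$.*

*(c) $\sum_{t\ge0}\|P^t\|\le6t_{\rm mix}$ and $\|w\|\le(1+6t_{\rm mix}/h)|w|_h$. If $h\ge H$, then $\|w\|^2\le2|w|_h^2$.*

**Definition 1.** *For $h>0$ and $r\ge8\epsilon$, a nonempty set $G\subset\mathcal K$ is an $(h,r)$-slow packing if all distinct $f,f'\in G$ satisfy*
$$\|f-f'\|\ge r\qquad\text{and}\qquad|f-f'|_h\le\frac r{8\alpha}.$$
*The complexity of the problem is*
$$\mathcal C:=\sup\Big\{\frac{h^2\log|G|}{r^2}:\ h>0,\ r\ge8\epsilon,\ G\text{ is an }(h,r)\text{-slow packing}\Big\}.$$

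Every slow packing has $|G|\le N$. By Lemma 1(c), $|G|\ge2$ forces $h<H$. Hence $\mathcal C\le3t_{\rm mix}^2\log N/\epsilon^2$.

**Remark 1.** The complexity can be far smaller. Suppose the state has independent components $(x,y)$, where $x$ is resampled at every step. Suppose also that $\mathcal K$ consists of sums of a function of $x$ and a function of $y$. For $h\ge1$, the $x$-parts of a slow packing are within $r/4$ of each other, so its $y$-parts are $r/2$-separated. Therefore
$$\mathcal C\le C\,(\log N+t_{\rm mix}^2\log N_y)/\epsilon^2,$$
where $N_y$ is the size of an $\epsilon$-net of the $y$-parts. Our estimator does not need to be told such a decomposition.

### 3.3 A Lower Bound for Every Chain

**Assumption 1.** *${\rm Var}(f(s_1)\mid s_0=s)\le\sigma^2/16$ for all $f\in\mathcal K$ and $s\in\mathcal S$.*

This says that the candidates are themselves possible value functions at noise level $\sigma$, with room left for reward noise. The upper bounds do not use it.

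**Theorem 1.** *Let Assumption 1 hold. Suppose an estimator, which may know $P$, uses $T$ transitions from a stationary start and satisfies (3.1) with probability at least $0.9$ for every model in $\mathfrak M(\sigma)$. Then*
$$\sigma^2\mathcal C\le\max\{T,\ 21\,t_{\rm mix}T_0\}.$$

The proof is in Appendix A.2. Applying $Q_h$ to the differences in a slow packing barely moves them, and it produces value functions whose rewards are nearly indistinguishable.

## 4 Policy Evaluation Algorithm: TD Elimination

### 4.1 TD($\lambda$) Statistics

Skip $5t_{\rm mix}$ transitions and record the next $n$. Then do so again, marking the second stretch with primes. For a test function $w$ and a candidate $f$, compute on each stretch
$$z_t=\lambda z_{t-1}+w(s_t),\qquad \delta_t=R_t+f(s_{t+1})-f(s_t),$$
with $z_{-1}=0$, and set
$$Z_h(w,f):=\frac\lambda{2n}\sum_{t=0}^{n-1}(z_t-z_t')(\delta_t-\delta_t'). \tag{4.1}$$
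This is a batch TD($\lambda$) update with the single feature $w$. Taking differences removes the unknown average reward and the unknown mean of $w$. The next lemma is proved in Appendix B.1.

**Lemma 2.** *Consider a model in $\mathfrak M(\sigma)$, and let $0<h\le H$, $0<\tau\le\rho^2$ and $\beta'\in(0,1)$. Let $m$ pairs $(w,f)$ be chosen from the data seen so far, each satisfying*
$$\|w\|\le\rho,\qquad{\rm sp}(w)\le B\rho,\qquad\|v-f\|\le2\rho .$$
*With conditional probability at least $1-\beta'$, medians of repetitions of (4.1) estimate all the numbers $\mathcal E_h(w,v-f)$ to within $\tau$. The number of transitions used is at most*
$$C\,\frac{\sigma^2h^2\rho^2+t_{\rm mix}B^2\rho^4}{\tau^2}\,\log\frac{2m}{\beta'} .$$

Replacing the rewards by zero and taking $f=-e$ gives estimates of $\mathcal E_h(w,e)$. The lemma then applies with $v=0$ and $\sigma=0$.

### 4.2 The Elimination Scheme

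The algorithm maintains a set $V$ of candidates and halves a bound $\rho$ on its diameter in each epoch. It uses the $k$ horizons $h_j:=H^{j/k}$, $j=1,\dots,k$. A *design* specifies $k$, a tolerance $\theta\in(0,1)$ and the choice of test functions.

---

**Algorithm 1:** TD elimination

**Input:** $\mathcal F,\epsilon,\alpha,\sigma,B,t_{\rm mix}$, a failure probability $\beta$, and a design.

Initialize $V=\mathcal F$ and $\rho=\rho_0$. **While** $\rho\ge\epsilon/\theta$:

1. Fix $f_0\in V$. Set $D=V-V$, $\tau=\theta\rho^2$ and $\eta=\theta\tau/32$.
2. Ignoring rewards, compute estimates $\hat{\mathcal E}_{h_j}(e,e')$ with accuracy $\eta$ for all $j\le k$ and $e,e'\in D$.
3. Call Filter as the design prescribes. If $V$ becomes empty, **return** $f_0$.
4. Replace $\rho$ by $\rho/2$.

**Return** any element of $V$.

**Filter**$(h,\mathcal W)$: For each $w\in\mathcal W$, compute an estimate $\hat Z(w)$ of $\mathcal E_h(w,v-f_0)$ with accuracy $\tau$. Keep in $V$ those $f$ with
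$$|\hat Z(w)-\hat{\mathcal E}_h(w,f-f_0)|\le3\tau\qquad\text{for all }w\in\mathcal W .$$

---

Test functions are convex combinations of elements of $D$, stored by their weights. We extend $\hat{\mathcal E}_h$ bilinearly in these weights, which preserves the accuracy $\eta$. A filter with $\mathcal W=\emptyset$ uses no data.

The $i$-th use of Lemma 2 takes fresh transitions and $\beta'=\beta/(2i^2)$. The *good event* is that every use whose hypotheses hold is accurate. It has probability at least $1-\beta$, from any initial state.

Below, $\tilde O$ hides factors polynomial in the logarithms of $t_{\rm mix}$, $\alpha$, $k$, $1/\beta$, $\rho_0/\epsilon$ and $\log N$. It does not hide $\log N$ itself. The next lemma is proved in Appendix B.2.

**Lemma 3.** *The following hold on the good event.*

*(a) In an epoch that starts with ${\rm diam}\,V\le\rho$, any two survivors $f,f'$ of* Filter$(h,\mathcal W)$ *satisfy $|\mathcal E_h(w,f-f')|\le8\tau$ for all $w\in\mathcal W$.*

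*(b) Suppose every such epoch either returns or ends with ${\rm diam}\,V\le\rho/2$. Then the output satisfies*
$$\|\hat v-v\|\le\frac2\theta\big({\rm dist}(v,\mathcal K)+\epsilon\big).$$

### 4.3 Finite-Time Bounds for Convex Classes

Set
$$k=\lceil\log_2H\rceil,\qquad\theta=2^{-21}/(\alpha^2k).$$
The key step is that an inexpensive family of test functions separates all distant candidates from a given center. The proof is in Appendix B.3.

**Lemma 4.** *Let $\mathcal K$ be convex, $c\in\mathcal K$ and $\rho\ge\epsilon/\theta$. Let $U\subset\mathcal F$ satisfy $\rho/8\le\|f-c\|\le\rho$ for all $f\in U$. Then there are finite sets $\mathcal W_1,\dots,\mathcal W_k\subset{\rm conv}(U)-c$ with*
$$\sum_jh_j^2\log(1+|\mathcal W_j|)=\tilde O(\theta^{-2}\rho^2\mathcal C)$$
*such that every $f\in U$ has $\mathcal E_{h_j}(w,f-c)\ge16\theta\rho^2$ for some $j$ and some $w\in\mathcal W_j$.*

**Convex design.** Within an epoch, repeat the following round.

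1. Choose $c\in{\rm conv}(V)$ minimizing $\hat{\mathcal E}_H(c-f_0,c-f_0)$.
2. Let $U=\{f\in V:\hat{\mathcal E}_H(f-c,f-c)\ge\rho^2/40\}$.
3. Choose sets of test functions minimizing $\sum_jh_j^2\log(1+|\mathcal W_j|)$, subject to every $f\in U$ having $\hat{\mathcal E}_{h_j}(w,f-c)\ge10\tau$ for some $j$ and some $w\in\mathcal W_j$. If there are no such sets, return $f_0$.
4. Run Filter$(h_j,\mathcal W_j)$ for each $j$. End the epoch if no member of $U$ survives.

**Theorem 2.** *Let $\mathcal K$ be convex and consider any model in $\mathfrak M(\sigma)$. With probability at least $1-\beta$, Algorithm 1 with the convex design uses*
$$\tilde O\big(\alpha^{12}(\sigma^2\mathcal C+T_0)\big)$$
*transitions and returns $\hat v$ with*
$$\|\hat v-v\|\le C\alpha^2\log(12t_{\rm mix})\,\big({\rm dist}(v,\mathcal K)+\epsilon\big).$$

The proof is in Appendix B.4. The algorithm does not need to know $\mathcal C$.

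### 4.4 Finite-Time Bounds for Arbitrary Classes

Without convexity, conditional means can leave the class, so we use differences of net points instead.

**General design.** Fix any integer $k\ge1$, and set
$$\Lambda=100\alpha,\qquad\theta=\Lambda^{-2k},\qquad r_j=\Lambda^{j-k-1}\rho .$$
For $j=1,\dots,k$ in turn, choose a maximal $G_j\subset V$ whose distinct members satisfy $\hat{\mathcal E}_H(f-f',f-f')\ge2r_j^2$. Then run Filter$(h_j,\mathcal W_j)$, where $\mathcal W_j$ is the set of differences of distinct members of $G_j$.

**Theorem 3.** *Let $\mathcal K$ be any bounded class and consider any model in $\mathfrak M(\sigma)$. With probability at least $1-\beta$, Algorithm 1 with the general design uses*
$$\tilde O\big((100\alpha)^{10k}\,(t_{\rm mix}^{2/k}\sigma^2\mathcal C+T_0)\big)$$
*transitions and returns $\hat v$ with*
$$\|\hat v-v\|\le2(100\alpha)^{2k}\big({\rm dist}(v,\mathcal K)+\epsilon\big).$$

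The proof is in Appendix B.5. Combining Theorems 1–3, with $k=\lceil\sqrt{\log H}\rceil$ in Theorem 3, gives a comparison that does not mention $\mathcal C$.

**Corollary 1.** *Let Assumption 1 hold and regard $\alpha$ as a constant. Suppose some estimator that knows $P$ attains (3.1) with $T$ transitions, in the sense of Theorem 1. Then for every model in $\mathfrak M(\sigma)$, with probability at least $1-\beta$, Algorithm 1 has error at most $\Gamma\,({\rm dist}(v,\mathcal K)+\epsilon)$ after $\tilde O(\Gamma\,(T+t_{\rm mix}T_0))$ transitions, where*
$$\Gamma=\begin{cases}O(\log H),&\mathcal K\text{ convex},\\ \exp\big(O(\sqrt{\log H})\big),&\mathcal K\text{ arbitrary}.\end{cases}$$

The last result shows that no estimator can extend Theorem 2 to nonconvex classes. It is proved in Appendix B.6.

**Theorem 4.** *For all integers $k\ge1$ and $M\ge4$, and all $\epsilon>0$ and $\alpha\ge1$, there are a chain with $t_{\rm mix}=2M^k$, a finite class $\mathcal K$, a noise level satisfying Assumption 1, and a sample size*
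$$T\ge C^{-1}M^2(\sigma^2\mathcal C+t_{\rm mix}T_0)$$
*with the following property. For every estimator that uses $T$ stationary transitions, even one that knows $P$, some model in $\mathfrak M(\sigma)$ with $v\in\mathcal K$ has*
$$\mathbb P\big(\|\hat v-v\|>2^{k-1}\epsilon\big)\ge1/3 .$$

**Remark 2.** Here $M^2\ge t_{\rm mix}^{2/k}/4$, so the tradeoff has the same form as in Theorem 3. With $M=2^k$, both losses are $\exp(\Omega(\sqrt{\log t_{\rm mix}}))$.

## 5 Conclusion

Up to the stated losses and burn-in, the cost of agnostic average-reward policy evaluation is governed by $\mathcal C$. The single spectral gap of the linear theory is replaced by a count, at every horizon, of the candidates whose differences are still slow. TD($\lambda$) statistics suffice to reach this cost when several values of $\lambda$ are used together.

Two questions remain. First, our method enumerates a net, and it would be useful to attain the same bounds with a regression oracle. Second, Theorem 4 limits the measure $\mathcal C$ but does not separate known from unknown transitions. The factor for nonconvex classes in Corollary 1 might therefore still be improvable.

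## References

[1] S. Zhang, Z. Zhang and S. T. Maguluri. Finite sample analysis of average-reward TD learning and Q-learning. NeurIPS, 2021.

[2] J. N. Tsitsiklis and B. Van Roy. Average cost temporal-difference learning. Automatica, 1999.

[3] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Transactions on Automatic Control, 1997.

[4] H. Tian, Z. Chen, I. Ch. Paschalidis and A. Olshevsky. Bridging the gap between average and discounted TD learning. arXiv:2605.02103.

[5] W. Mou, A. Pananjady, M. J. Wainwright and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.

[6] T. Li, G. Lan and A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.

[7] W. Mou, A. Pananjady and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. Mathematics of Operations Research, 2023.

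[8] P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.

[9] Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899.

[10] M. Kearns and S. Singh. Bias-variance error bounds for temporal difference updates. COLT, 2000.

[11] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. ICML, 2023.

[12] W. Mou and J. Qian. Temporal difference learning adapts to incomplete coverage: an oracle inequality over subgraphs. arXiv:2411.09731.

[13] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. JMLR, 2008.

[14] T. Xie and N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[15] P. Liu et al. Model selection for off-policy evaluation: New algorithms and experimental protocol. 2025.

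[16] A. Zanette and M. J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. NeurIPS, 2022.

[17] L. Le Cam. Convergence of estimates under dimensionality restrictions. Annals of Statistics, 1973.

[18] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1983.

[19] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics, 1985.

[20] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. IEEE Transactions on Information Theory, 2023.

[21] A. Frieze and R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[22] B. Derrida. A generalization of the random energy model which includes correlations between energies. Journal de Physique Lettres, 1985.

[23] D. A. Levin and Y. Peres. Markov Chains and Mixing Times, second edition. AMS, 2017.

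# Appendices

## A Proofs in Section 3

We use the standard bound [23, Section 4.5]
$$\max_s\|P^t(s,\cdot)-\pi\|_{\rm TV}\le2^{-l}\qquad\text{for }t\ge l\,t_{\rm mix},\quad l=0,1,2,\dots \tag{A.1}$$

### A.1 Proof of Lemma 1

**(a)** Since $\|P\|\le1$, we have $\langle x,Lx\rangle\ge0$ for all $x$. Put $x=Q_hw$, so that $w=x+hLx$ and $L_hw=hLx$. Then
$$|w|_h^2=h\langle x,Lx\rangle+\|L_hw\|^2\ge\|L_hw\|^2 .$$
The quadratic form is nonnegative, so $|\cdot|_h$ is a seminorm. Also $|w|_h^2\le\|w\|\|L_hw\|\le\|w\|\,|w|_h$. The same argument for the adjoint of $P$ gives $\|L_h^*w\|\le|w|_h$, which proves the bound on $\mathcal E_h$.

**(b)** This follows from $\|L_h\|\le h\|L\|\|Q_h\|\le2h$.

**(c)** For $t\ge l\,t_{\rm mix}$, the operator $P^t-\mathbf 1\pi^\top$ has norm at most $2^{1-l}$ on $L^\infty$ by (A.1). It has norm at most $2$ on $L^1(\pi)$. The Schur test gives $\|P^t\|\le2^{1-l/2}$, and therefore
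$$\sum_{t\ge0}\|P^t\|\le t_{\rm mix}\sum_{l\ge0}\min\{1,2^{1-l/2}\}\le6t_{\rm mix}.$$
In particular $\|L^{-1}\|\le6t_{\rm mix}$. The second claim follows from (a) and $w=L_hw+h^{-1}L^{-1}L_hw$. For $h\ge H$ we have $\|Q_h\|\le6t_{\rm mix}/(1+h)\le1/2$, which gives the last claim. $\square$

### A.2 Proof of Theorem 1

Fix an $(h,r)$-slow packing $G$ with $|G|\ge2$, and fix $f_0\in G$. Recall that $h<H$.

**Case 1: some $w=f-f_0$ with $f\in G$ has ${\rm sp}(w)>\sigma/2$.** Since $\|w\|\ge r\ge\epsilon$, Lemma 1(c) gives
$$\frac\sigma2<B\|w\|\le B\,\frac{18t_{\rm mix}}h\cdot\frac r8 .$$
Hence $\sigma^2h^2\log|G|/r^2\le21B^2t_{\rm mix}^2\log N=21t_{\rm mix}T_0$.

**Case 2: all these spans are at most $\sigma/2$.** For $f\in G$, define $v_f=f_0+Q_h(f-f_0)$. Let $\mathbb P_f$ be the model with rewards
$$R_t=(Lv_f)(s_t)+\mathcal N(0,\sigma^2/2),$$
where the Gaussian noise is independent of everything else. Its average reward is zero and its value function is $v_f$.

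The operator $Q_h$ does not increase spans. By Assumption 1, the conditional standard deviation of $v_f(s_{t+1})$ is at most $\sigma/4+\sigma/4$. Thus $\mathbb P_f\in\mathfrak M(\sigma)$.

By Lemma 1(a), $\|v_f-f\|=\|L_h(f-f_0)\|\le r/(8\alpha)$. When (3.1) holds under $\mathbb P_f$,
$$\|\hat v-f\|\le\frac r8+\epsilon+\frac r{8\alpha}<\frac r2 .$$
So the member of $G$ nearest to $\hat v$ equals $f$ with probability at least $0.9$.

Let $f$ be uniform on $G$. By Fano's inequality, its mutual information with the data is at least $0.9\log|G|-0.33\ge0.4\log|G|$. The same information is at most
$$\max_f{\rm KL}(\mathbb P_f\,\|\,\mathbb P_{f_0})=\max_f\frac{T\|LQ_h(f-f_0)\|^2}{\sigma^2}\le\frac{Tr^2}{64\sigma^2h^2}.$$
Therefore $\sigma^2h^2\log|G|/r^2\le T$.

Taking the supremum over slow packings completes the proof. $\square$

## B Proofs in Section 4

### B.1 Proof of Lemma 2

First suppose the two stretches are independent and stationary, with $n\ge t_{\rm mix}$. Put $e=v-f$ and $K={\rm sp}(w)\|e\|$, and define
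$$W_t=w(s_t)-w(s_t'),\qquad E_t=e(s_t)-e(s_t'),\qquad y_t=z_t-z_t'=\sum_{l=0}^t\lambda^lW_{t-l}.$$
Then $\delta_t-\delta_t'=(\xi_t-\xi_t')+E_t-E_{t+1}$.

**Step 1: the martingale term.** We have $\mathbb Ey_t^2\le2\|w\|^2/(1-\lambda)^2$. Martingale increments are orthogonal, so
$$\mathbb E\Big(\frac\lambda{2n}\sum_ty_t(\xi_t-\xi_t')\Big)^2\le\frac{\sigma^2h^2\|w\|^2}n .$$

**Step 2: the remaining term.** We have $\lambda(y_t-y_{t-1})=W_t-(1-\lambda)y_t$. Summation by parts gives
$$\frac\lambda{2n}\sum_ty_t(E_t-E_{t+1})=A_0-\sum_{l\ge0}(1-\lambda)\lambda^lA_l-\frac{\lambda y_{n-1}E_n}{2n},$$
where $A_l=\frac1{2n}\sum_{t=l}^{n-1}W_{t-l}E_t$.

Each summand of $A_l$ has mean $2\langle w,P^le\rangle$ and second moment at most $2K^2$. The $i$-step operator of the pair chain has norm $\|P^i\|$ on mean-zero functions. Hence two summands at distance $l+i$ have covariance at most $2K^2\|P^i\|$ in absolute value. Lemma 1(c) now gives ${\rm Var}(A_l)\le(l+6t_{\rm mix})K^2/n$.

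The mean of $A_l$ differs from $\langle w,P^le\rangle$ by at most $\min\{1,l/n\}K$. Thus
$$\mathbb E\big(A_l-\langle w,P^le\rangle\big)^2\le(2l+6t_{\rm mix})K^2/n .$$
The weights $(1-\lambda)\lambda^l$ form a distribution with mean $h\le12t_{\rm mix}$. The boundary term has second moment at most $h^2K^2/n^2\le Ct_{\rm mix}K^2/n$. Jensen's inequality and Step 1 yield
$$\mathbb E\big(Z_h(w,f)-\mathcal E_h(w,e)\big)^2\le\frac Cn\big(\sigma^2h^2\rho^2+t_{\rm mix}B^2\rho^4\big).$$

**Step 3: medians.** Choose the smallest $n\ge t_{\rm mix}$ for which this bound is at most $\tau^2/8$. On the actual trajectory, given the past, (A.1) puts each pair of stretches within total variation $1/16$ of an independent stationary pair. By Chebyshev's inequality, each repetition errs by more than $\tau$ with conditional probability at most $1/4$.

By the Azuma–Hoeffding inequality, the median of $q$ repetitions errs by more than $\tau$ with probability at most $e^{-q/8}$. Take $q=\lceil8\log(2m/\beta')\rceil$, use the same data for all pairs, and apply a union bound. Each repetition uses at most $12n$ transitions. Since $\tau\le\rho^2$ and $B\ge1$, the total is as stated. $\square$

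### B.2 Proof of Lemma 3

In an epoch that starts with ${\rm diam}\,V\le\rho$, we have $\rho\ge\epsilon$. So every test function has $\|w\|\le\rho$ and ${\rm sp}(w)\le B\rho$. The estimates $\hat{\mathcal E}$ are therefore accurate to within $\eta\le\tau$.

**(a)** For two survivors, $\hat{\mathcal E}_h(w,f-f_0)$ and $\hat{\mathcal E}_h(w,f'-f_0)$ differ by at most $6\tau$. The true values differ by at most $8\tau$.

**(b)** Put $a={\rm dist}(v,\mathcal K)+\epsilon$, and choose $f^*\in\mathcal F$ with $\|v-f^*\|\le a$. Consider an epoch with $\rho\ge a/\theta$ that starts with $f^*\in V$ and ${\rm diam}\,V\le\rho$. Then $\|v-f_0\|\le2\rho$, so every $\hat Z(w)$ is accurate. Moreover, $|\mathcal E_h(w,v-f^*)|\le\rho a\le\tau$. Hence $f^*$ passes every filter.

By induction, the algorithm reaches the first radius below $a/\theta$ with $f^*\in V$ and ${\rm diam}\,V<a/\theta$. The output belongs to this set $V$, so its error is at most $a+a/\theta\le2a/\theta$. $\square$

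We also record the costs given by Lemma 2. Apart from the factor $\log(2/\beta')$, step 2 of Algorithm 1 uses $O(k\theta^{-4}T_0)$ transitions. A call to Filter$(h,\mathcal W)$ with $|\mathcal W|\le N^2$ uses
$$O\Big(\theta^{-2}\big[\sigma^2h^2\rho^{-2}\log(1+|\mathcal W|)+T_0\big]\Big). \tag{B.1}$$
There are $\tilde O(1)$ epochs. In both designs the number of calls per epoch will be polynomial in $\alpha$ and $k$, so $\log(2/\beta')=\tilde O(1)$.

### B.3 Proof of Lemma 4

**Step 1: nets of slow functions.** Put $r=\rho/(16\sqrt k)$, which is at least $8\epsilon$, and put $h_0=\theta$. For $j=0,\dots,k$, define
$$S_j=\{x\in\mathcal K-c:\ |x|_{h_j}\le r/(16\alpha)\}.$$
Let $G_j$ be a maximal $r$-separated subset of $S_j$ containing $0$. Every point of $S_j$ is within $r$ of $G_j$. The set $c+G_j$ is an $(h_j,r)$-slow packing, so
$$h_j^2\log|G_j|\le r^2\mathcal C. \tag{B.2}$$
Lemma 1(c) gives $G_k=\{0\}$. Let $m\le k$ be the first index with $G_m=\{0\}$.

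**Step 2: successive quantization.** Assume $U$ is nonempty. Let $f$ be uniform on $U$, and set $X_0=f-c$. Given $X_j$, let $q_j$ be its nearest point in $G_j$, with a fixed rule for ties, and set
$$X_{j+1}=\mathbb E[X_j\mid q_j].$$
Since $q_j$ is a function of $X_j$, induction gives $X_{j+1}=\mathbb E[X_0\mid q_j]$ and $\mathbb E[X_0\mid X_j]=X_j$. In particular $\|X_j\|\le\rho$. By convexity,
$$X_j\in{\rm conv}(U)-c\subset\mathcal K-c .$$

Put $p_j=\mathbb P(X_j\notin S_j)$. Lemma 1(b) gives $|X_0|_{h_0}^2\le2\theta\rho^2\le r^2/(16\alpha)^2$, so $p_0=0$. Since $0\in G_j$,
$$\mathbb E\|X_j-q_j\|^2\le r^2+\rho^2p_j .$$
Conditional expectation is an orthogonal projection. Hence
$$\mathbb E\|X_j\|^2-\mathbb E\|X_{j+1}\|^2=\mathbb E\|X_j-X_{j+1}\|^2\le\mathbb E\|X_j-q_j\|^2 .$$
Sum this over $j<m$ and use $q_m=0$ to obtain
$$\frac{\rho^2}{64}\le\mathbb E\|X_0\|^2\le(m+1)r^2+\rho^2\sum_{j=1}^mp_j\le\frac{\rho^2}{128}+\rho^2\sum_{j=1}^mp_j .$$
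So $p_j\ge1/(128k)$ for some $j$ with $1\le j\le m$.

**Step 3: conditional means as test functions.** For this $j$, the variable $X_j$ takes at most $|G_{j-1}|$ values, and $|G_{j-1}|\ge2$. Let $w\notin S_j$ be one of these values, so that $|w|_{h_j}>r/(16\alpha)$.

Given $X_j=w$, the variable $\mathcal E_{h_j}(w,X_0)$ has mean $|w|_{h_j}^2$. By Lemma 1(a), it is at most $\rho|w|_{h_j}$. Therefore
$$\mathbb P\Big(\mathcal E_{h_j}(w,X_0)\ge\tfrac12|w|_{h_j}^2\ \Big|\ X_j=w\Big)\ge\frac{|w|_{h_j}}{2\rho}\ge\frac1{512\alpha\sqrt k}.$$
Also $\frac12|w|_{h_j}^2\ge r^2/(512\alpha^2)=16\theta\rho^2$. Adding the values of $X_j$ to $\mathcal W_j$ thus gives the required margin for at least a fraction $2^{-16}\alpha^{-1}k^{-3/2}$ of $U$.

**Step 4: greedy covering.** Remove these members from $U$ and repeat Steps 2 and 3 with the same nets $G_j$. All members are removed after $\ell=O(\alpha k^{3/2}\log N)$ repetitions.

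Then $|\mathcal W_j|\le\ell|G_{j-1}|$, and $\mathcal W_j$ is empty unless $|G_{j-1}|\ge2$. Hence
$$\log(1+|\mathcal W_j|)\le C\log(2\ell)\log|G_{j-1}| .$$
Finally, $h_j/h_{j-1}\le2/\theta$ for every $j$. The stated bound follows from (B.2). $\square$

### B.4 Proof of Theorem 2

Work on the good event, in an epoch that starts with ${\rm diam}\,V\le\rho$.

**Step 1: one round.** Since $\eta\le\rho^2/160$, Lemma 1 shows that members of $U$ have $\rho/8\le\|f-c\|\le\rho$. The other members of $V$ have $\|f-c\|\le\rho/4$.

The sets from Lemma 4 have estimated margin at least $15\tau$, so they are feasible in step 3 of the design. The chosen sets therefore satisfy the same cost bound. By minimality they also satisfy $|\mathcal W_j|\le N$. By (B.1), one round uses
$$\tilde O(\theta^{-4}\sigma^2\mathcal C+\theta^{-2}T_0)$$
transitions. If no member of $U$ survives, then ${\rm diam}\,V\le\rho/2$.

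**Step 2: the number of rounds.** Suppose some $f\in U$ survives. Its test function $w$ satisfies $\mathcal E_{h_j}(w,f-c)\ge9\tau$. By Lemma 3(a), every survivor $f'$ satisfies $\mathcal E_{h_j}(w,f'-c)\ge\tau$. The next center $c'$ is a convex combination of survivors, so
$$\|c'-c\|\ge\tau/\rho=\theta\rho .$$

Let $\psi(x)=|x-f_0|_H^2$. The point $c$ minimizes $\psi$ over the old convex hull to within $2\eta$, and this hull contains $(c+c')/2$. By the parallelogram identity,
$$\psi(c)-2\eta\le\frac{\psi(c)+\psi(c')}2-\frac{|c-c'|_H^2}4 .$$
Lemma 1(c) and $\eta=\theta^2\rho^2/32$ now give $\psi(c')\ge\psi(c)+\theta^2\rho^2/8$. Since $0\le\psi\le\rho^2$ on the hull, there are at most $1+8\theta^{-2}$ rounds.

The total cost is $\tilde O(\theta^{-6}\sigma^2\mathcal C+\theta^{-4}T_0)$, and Lemma 3(b) bounds the error. Substituting $\theta$ proves the theorem. $\square$

### B.5 Proof of Theorem 3

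Work on the good event, in an epoch that starts with ${\rm diam}\,V\le\rho$. Note that $\eta\le\tau=r_1^2$ and $r_1\ge\Lambda^k\epsilon\ge8\epsilon$.

**Step 1: progress at level $j$.** By Lemma 1, $G_j$ is $r_j$-separated, and every member of the current $V$ is within $\sqrt6\,r_j$ of $G_j$. So the difference of two survivors can be written as
$$f-f'=w+x,\qquad w\in\mathcal W_j\cup\{0\},\qquad\|x\|\le5r_j .$$
Lemmas 3(a) and 1(a) give
$$|w|_{h_j}^2=\mathcal E_{h_j}(w,f-f')-\mathcal E_{h_j}(w,x)\le8r_j^2+5r_j|w|_{h_j}.$$
Thus $|w|_{h_j}\le7r_j$, and
$$|f-f'|_{h_j}\le12r_j. \tag{B.3}$$
For $j=k$, Lemma 1(c) gives ${\rm diam}\,V\le17r_k\le\rho/2$. Lemma 3(b) now proves the error bound.

**Step 2: cost.** For $j\ge2$, inequality (B.3) at level $j-1$ and $12r_{j-1}\le r_j/(8\alpha)$ show that $G_j$ is an $(h_{j-1},r_j)$-slow packing. By Lemma 1(b), the same holds for $j=1$ with $h_0:=\theta/\Lambda^2$. Hence
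$$h_j^2\log|G_j|\le(h_j/h_{j-1})^2r_j^2\,\mathcal C\le H^{2/k}\Lambda^4\theta^{-2}r_j^2\,\mathcal C .$$
We have $\log(1+|\mathcal W_j|)\le2\log|G_j|$ and $\sum_jr_j^2\le2\rho^2/\Lambda^2$. By (B.1), the epoch uses
$$\tilde O\big(\Lambda^2\theta^{-4}H^{2/k}\sigma^2\mathcal C+k\theta^{-4}T_0\big)$$
transitions. The theorem follows from $\theta^{-4}=\Lambda^{8k}$ and $H^{2/k}\le144\,t_{\rm mix}^{2/k}$. $\square$

### B.6 Proof of Theorem 4

**Step 1: construction.** For $l=0,\dots,k$, put
$$b_l=2^l\epsilon,\qquad\nu_l=\tfrac1{16}(M/2)^{2(k-l)} .$$
Let $n_k=2$, and let $n_l=\lceil e^{2\nu_l+8}\rceil$ for $l<k$. For $x\in\prod_l\{1,\dots,n_l\}$, write $x_{\ge l}=(x_l,\dots,x_k)$.

The state has $k+1$ independent components. Component $l$ is a sign vector with one coordinate $\phi_{l,y}$ for each possible value $y$ of $x_{\ge l}$. At every step, this whole vector is resampled uniformly with probability $M^{-l}$.

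The functions $\phi_{l,y}$ are orthonormal, and $L\phi_{l,y}=M^{-l}\phi_{l,y}$. Within $2M^k$ steps, all components are resampled with probability at least $3/4$. So we may take $t_{\rm mix}=2M^k$. Let $\mathcal K=\mathcal F$ consist of the functions
$$f_x=\sum_{l=0}^kb_l\,\phi_{l,x_{\ge l}} .$$

Set $T=\sigma^2M^{2k}/(16b_k^2)$, so that $Tb_l^2/(\sigma^2M^{2l})=\nu_l$. We let $\sigma\to\infty$ along values for which $T$ is an integer. For large $\sigma$, Assumption 1 holds and $T\ge M^2t_{\rm mix}T_0$.

**Step 2: the complexity is small.** Let $G$ be an $(h,r)$-slow packing with $|G|\ge2$. The *level* of a pair $f_x,f_{x'}$ is the largest $l$ with $x_l\ne x_l'$. Let $i$ be the smallest level of a pair in $G$, and let $w$ be the difference of such a pair.

Then $64\epsilon^2\le r^2\le\|w\|^2\le3b_i^2$, so $i\ge1$. Moreover,
$$\frac{2b_{i-1}^2\,h}{h+M^{i-1}}\le|w|_h^2\le\frac{r^2}{64}\le\frac{3b_{i-1}^2}{16}.$$
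This forces $h\le M^{i-1}$. The first two inequalities then give $r^2\ge64b_{i-1}^2h^2/M^{2(i-1)}$, that is,
$$\sigma^2h^2/r^2\le T/(64\nu_{i-1}).$$
Members of $G$ have distinct $x_{\ge i}$, so $\log|G|\le\sum_{l\ge i}\log n_l\le C\nu_i$. Since $\nu_i/\nu_{i-1}=4/M^2$, we conclude that $\sigma^2\mathcal C\le CT/M^2$.

**Step 3: the coordinate $x_k$ cannot be recovered.** Associate with each $v$ the rewards $(Lv)(s_t)+\mathcal N(0,\sigma^2/2)$. For large $\sigma$, the models with $v\in\mathcal K$ lie in $\mathfrak M(\sigma)$.

For $y\in\{1,2\}$, let $\mathbb P_y$ be the law of the data when $v=f_x$ and $x$ is uniform given $x_k=y$. Let $\mathbb P_y^0$ be the law when $v=b_k\phi_{k,y}$. Then ${\rm KL}(\mathbb P_1^0\,\|\,\mathbb P_2^0)=2\nu_k=1/8$, and Pinsker's inequality gives $\|\mathbb P_1^0-\mathbb P_2^0\|_{\rm TV}\le1/4$.

Put $u_x=L(f_x-b_k\phi_{k,y})$. Conditionally on the states, the Gaussian likelihood ratio satisfies
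$$1+\chi^2(\mathbb P_y\,\|\,\mathbb P_y^0)=\mathbb E_{x,x'}\exp\Big(\frac2{\sigma^2}\sum_{t<T}u_x(s_t)u_{x'}(s_t)\Big),$$
where $x,x'$ are independent and uniform given $x_k=x_k'=y$. By the ergodic theorem, as $\sigma\to\infty$ this converges in probability to
$$\mathbb E_{x,x'}\exp\Big(2\sum_{l<k}\nu_l\mathbf 1\{x_{\ge l}=x'_{\ge l}\}\Big)\le1+\sum_{i<k}\prod_{l=i}^{k-1}\frac{e^{2\nu_l}}{n_l}<1.001 .$$
Total variation is at most $\frac12\sqrt{\chi^2}$, and the states have the same law in all models. So for large $\sigma$ we have $\|\mathbb P_y-\mathbb P_y^0\|_{\rm TV}\le0.02$, and hence $\|\mathbb P_1-\mathbb P_2\|_{\rm TV}<1/3$.

Candidates with different $x_k$ are more than $b_k$ apart. Suppose an estimator had error at most $b_k/2$ with probability greater than $2/3$ for every $x$. It would give a test between $\mathbb P_1$ and $\mathbb P_2$ whose two error probabilities sum to less than $2/3$. This contradicts the total variation bound. Since $b_k/2=2^{k-1}\epsilon$, the theorem follows. $\square$
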